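# A FIXED POINT PROOF OF THE APPROXIMATION THEOREM FOR CONTROL SYSTEMS WITH SLIDING MODES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the approximation theorem for a control system with sliding modes and with endpoint and mixed equality constraints (Dmitruk, 2002, Theorem 4). The assumptions are the original ones: the data are smooth in the state and the control, the linearized constraint operator is onto, and the weights of the sliding mode are bounded away from zero. The system is written in integral form, and Schauder's theorem is applied to its residual. The proof needs no nonlocal distance estimate and no rank condition on the mixed constraints, and it yields weights with finitely many switchings. A separate last section gives short proofs of the uniform covering theorem and the nonlocal estimate of the same paper.

**Key words:** sliding modes, relaxation, fixed point, covering, weak-* topology.

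## 1. CONTINUOUS COVERING FOR A NONLINEAR OPERATOR

Let $X, Z$ be Banach spaces and $P: X\to Z$ a bounded linear operator. If $P$ is onto, the open mapping theorem gives a constant $c>0$ such that

$$\forall\, z\in Z\quad \exists\, e\in X:\qquad Pe=z,\quad \|e\|\le c\,\|z\|. \tag{1}$$

In other words, $P$ is $(1/c)$-covering. We write $D_\rho(w)$ for the closed ball with center $w$ and radius $\rho\in(0,\infty]$. Products of spaces carry the sum of the norms.

The first lemma is the classical local theorem of Lyusternik and Graves, with the solution chosen continuously (Bartle and Graves, 1952; see Dontchev, 2002, Theorem 1.2). We include a proof for completeness.

**Lemma 1.** Let $P$ satisfy (1), and let $G: D_\rho(w_0)\to Z$ be such that $G-P$ is Lipschitz with constant $1/(4c)$. Then on the ball $\|z\|\le\rho/(2c)$ there is a continuous map $v$ with

$$G(w_0+v(z))=G(w_0)+z,\qquad \|v(z)\|\le 2c\,\|z\|.$$

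**Proof.** We may take $w_0=0$ and $G(0)=0$. The unit sphere of $Z$ is a metric space, so it has a locally finite continuous partition of unity $\{p_j\}$ in which each $p_j$ vanishes outside some ball $D_{1/4}(a_j)$ with $\|a_j\|=1$. Choose $e_j$ with $Pe_j=a_j$ and $\|e_j\|\le c$. The map $R(z)=\|z\|\sum p_j(z/\|z\|)\,e_j$, $R(0)=0$, is continuous, and

$$\|R(z)\|\le c\,\|z\|,\qquad \|z-PR(z)\|\le \|z\|/4.$$

Put $v_0=0$, $z_k=z-G(v_k)$, $v_{k+1}=v_k+R(z_k)$. Then

$$z_{k+1}=\big[z_k-PR(z_k)\big]-\big[(G-P)(v_{k+1})-(G-P)(v_k)\big],$$

and each bracket has norm at most $\|z_k\|/4$. By induction, $\|z_k\|\le 2^{-k}\|z\|$, $\ \|v_{k+1}-v_k\|\le 2^{-k}c\|z\|$, and $\|v_{k+1}\|\le 2c\|z\|\le\rho$, so all the iterates are defined. They are continuous in $z$ and converge uniformly on bounded sets. Their limit is the required map. □

By the mean value inequality, the lemma applies with $P=G'(w_0)$ and a small $\rho$ whenever $G$ is of class $C^1$ and $G'(w_0)$ is onto.

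## 2. REPLACING WEIGHTS BY SWITCHINGS

On an interval $[0,T]$, consider the set of weights

$$S=\Big\{\alpha\in L_\infty^N \ \Big|\ \alpha^i(t)\ge 0,\ \ \sum \alpha^i(t)=1\ \text{ a.e.}\Big\}.$$

Divide $[0,T]$ into $n$ equal intervals $\Delta_k$. Given $\alpha\in S$, cut each $\Delta_k$ into $N$ consecutive pieces, the $i$-th of length $\int_{\Delta_k}\alpha^i\,dt$. Let $\chi_n^i[\alpha]$ be the characteristic function of the union of all the $i$-th pieces. Then $\chi_n[\alpha]\in S$. The cut points depend continuously on $\alpha$, so for fixed $n$ the map $\alpha\mapsto\chi_n[\alpha]$ is continuous from $S\subset L_\infty^N$ into $L_1^N$.

The next statement is the usual chattering lemma (see Gamkrelidze, 1978).

**Lemma 2.** Let $H$ be a compact set of scalar or vector functions in $L_1$. Then, for each $i$,

$$\int_0^t \big(\chi_n^i[\alpha]-\alpha^i\big)\,h\,d\tau\ \to\ 0\qquad (n\to\infty)$$

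uniformly in $\alpha\in S$, $h\in H$, $t\in[0,T]$.

**Proof.** The function $\chi_n^i[\alpha]-\alpha^i$ has modulus at most 1 and zero integral over each $\Delta_k$. Hence its integral over any interval has modulus at most $2T/n$. This proves the claim when $H$ is a finite set of step functions. A compact $H$ has, for every $\varepsilon>0$, a finite $\varepsilon$-net of step functions, and replacing $h$ by a nearest element of the net changes the integral by at most $\varepsilon$. □

## 3. APPROXIMATION FOR A SYSTEM WITH SLIDING MODES

The system under study is

$$\begin{gathered}
\dot x-\sum_{i=1}^N\alpha^i(t)\,f(x,u^i,t)=0,\\
K(x(0),x(T))=0,\qquad g(x,u^i,t)=0\ \ (i=1,\dots,N),\qquad \sum_{i=1}^N\alpha^i(t)-1=0.
\end{gathered}\tag{2}$$

Its unknown is $w=(x,u,\alpha)\in W=AC^m\times(L_\infty^r)^N\times L_\infty^N$, where $AC^m$ has the norm $|x(0)|+\|\dot x\|_1$. The assumptions are those of (Dmitruk, 2002). The map $K:\mathbb R^{2m}\to\mathbb R^s$ is of class $C^1$. The functions $f$ and $g$ take values in $\mathbb R^m$ and $\mathbb R^q$. They and their first derivatives in $(x,u)$ are measurable in $t$, and on bounded sets of $(x,u)$ they are bounded and continuous in $(x,u)$, uniformly in $t$.

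Let $\varphi(w)=\sum\alpha^i f(x,u^i,t)$, and let $\Lambda(w)\in Z_1=\mathbb R^s\times(L_\infty^q)^N\times L_\infty$ collect the left hand sides in the second line of (2). The system then reads $F(w)=0$, where

$$F: W\to Z=L_1^m\times Z_1,\qquad F(w)=\big(\dot x-\varphi(w),\ \Lambda(w)\big).$$

We now allow $x$ to be merely continuous. Put $C_0^m=\{y\in C^m \mid y(0)=0\}$ and

$$\tilde W=C^m\times(L_\infty^r)^N\times L_\infty^N,\qquad \tilde Z=C_0^m\times Z_1,$$

with the uniform norm on the space $C^m$ of continuous $m$-vector functions. By the assumptions, $\varphi:\tilde W\to L_\infty^m$ and $\Lambda:\tilde W\to Z_1$ have Fréchet derivatives that are bounded and uniformly continuous on bounded sets. Hence so does the integral form of the system,

$$G:\tilde W\to\tilde Z,\qquad G(w)=\big(x-x(0)-I\varphi(w),\ \Lambda(w)\big),\qquad (I\xi)(t)=\int_0^t\xi\,d\tau .$$

On $W$ we have $G=JF$, where $J(\xi,\zeta)=(I\xi,\zeta)$.

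**Lemma 3.** If $w_0\in W$ and $F'(w_0):W\to Z$ is onto, then $G'(w_0):\tilde W\to\tilde Z$ is onto.

**Proof.** Given $(y,\zeta)\in\tilde Z$, put $\bar w_1=(y,0,0)$. Then

$$(y,\zeta)-G'(w_0)\bar w_1=J\big(\varphi'(w_0)\bar w_1,\ \zeta-\Lambda'(w_0)\bar w_1\big).$$

Since $F'(w_0)$ is onto, the right hand side equals $JF'(w_0)\bar w_2=G'(w_0)\bar w_2$ for some $\bar w_2\in W$. □

We use Schauder's theorem (1930) in the following form: *a continuous map of a nonempty compact convex subset of a Banach space into itself has a fixed point.*

**Theorem 1.** Let $w_0=(x_0,u_0,\alpha_0)\in W$ solve (2), let $F'(w_0)$ be onto, and let

$$a=\min_i\ \operatorname*{ess\,inf}_t\ \alpha_0^i(t)>0.$$

Then (2) has a sequence of solutions $(x_n,u_n,\beta_n)\in W$ such that every $\beta_n^i$ is the characteristic function of a finite union of intervals, and

$$\|x_n-x_0\|_C\to0,\qquad \|u_n-u_0\|_\infty\to0,\qquad \beta_n\to\alpha_0\ \text{ weakly-*}.$$

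**Proof.** We solve the system with an arbitrary small residual $y$, and then choose $y$ to coincide with the error caused by switching.

By Lemmas 3 and 1, there are $c,\delta>0$ and a continuous map $y\mapsto w_y=(x_y,u_y,\alpha_y)\in\tilde W$, defined for $y\in C_0^m$ with $\|y\|_C\le\delta$, such that

$$x_y-x_y(0)-I\sum\alpha_y^i\,h_y^i=y,\qquad \Lambda(w_y)=0,\qquad \|w_y-w_0\|_{\tilde W}\le 2c\,\|y\|_C. \tag{3}$$

Here $h_y^i(t)=f(x_y(t),u_y^i(t),t)$. These functions depend continuously on $y$ in $L_\infty^m$ and are bounded by a common constant $M$. Decrease $\delta$ so that $2c\delta\le a$. Then (3) gives $\alpha_y^i\ge0$ and $\sum\alpha_y^i=1$, that is, $\alpha_y\in S$.

The set

$$Y=\{\,y\in C_0^m \mid \|y\|_C\le\delta,\ \ y \text{ is Lipschitz with constant } 2M\,\}$$

is nonempty and convex, and it is compact by the Arzelà–Ascoli theorem. For $y\in Y$ define the switching error

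$$\Phi_n(y)=I\sum\big(\chi_n^i[\alpha_y]-\alpha_y^i\big)\,h_y^i. \tag{4}$$

The integrand depends continuously on $y$ in $L_1^m$, so $\Phi_n:Y\to C_0^m$ is continuous. The integrand is also a difference of two convex combinations of the vectors $h_y^i(t)$, so the function $\Phi_n(y)$ is Lipschitz in $t$ with constant $2M$. Finally, the sets $\{h_y^i\mid y\in Y\}$ are compact in $L_1^m$, being continuous images of $Y$. Lemma 2 therefore gives

$$\varepsilon_n=\sup_{y\in Y}\|\Phi_n(y)\|_C\to0 .$$

Thus, for all large $n$, the map $\Phi_n$ takes $Y$ into itself and has a fixed point $y=y_n$.

Substitute (4) for $y$ on the right of the first equality in (3). The terms with $\alpha_y^i$ cancel, leaving

$$x_y=x_y(0)+I\sum\chi_n^i[\alpha_y]\,f(x_y,u_y^i,\cdot).$$

So $x_y$ is absolutely continuous, and the triple $(x_n,u_n,\beta_n)=(x_y,u_y,\chi_n[\alpha_y])$ satisfies the differential equation in (2). The constraints $K=0$ and $g=0$ do not involve the weights, so they hold by (3). Also, $\sum\beta_n^i=1$ by construction.

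Since $\|y_n\|_C\le\varepsilon_n$, the estimate in (3) shows that $w_{y_n}\to w_0$ in $\tilde W$. Lemma 2, with $t=T$ and a one-point set $H$, shows that $\beta_n-\alpha_{y_n}\to0$ weakly-*. This gives all three convergences. □

Every $(C,L_\infty,\sigma^*)$-neighborhood of $w_0$, where $\sigma^*$ is the weak-* topology, contains these solutions for large $n$. Hence Theorem 1 contains Theorem 4 of (Dmitruk, 2002), and it replaces the measurable sets of that theorem by finite unions of intervals. With the ordinary control $u=\sum\beta_n^iu_n^i$, the trajectory $x=x_n$ satisfies

$$\dot x=f(x,u,t),\qquad K(x(0),x(T))=0,\qquad g(x,u,t)=0.$$

The proof in (Dmitruk, 2002) passes through uniform covering for a family of linear operators, a rank lemma for $g'_u$, the covering theorem of (Dmitruk, Milyutin and Osmolovskii, 1980), and a nonlocal distance estimate. It is completed by an iterative process of corrections, for which see (Dmitruk, 1976, 2007). These steps serve to restore the constraints after switching, at points far from $w_0$ in norm. In the proof above, equations are solved only in a norm neighborhood of $w_0$ in $\tilde W$, and nothing has to be corrected after switching.

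Combining chattering with a fixed point theorem is an old idea (Warga, 1972; Gamkrelidze, 1978). The closest arguments known to us are those of Avakov and Magaril-Il'yaev. In (2017) they solve the state equation for a mix of controls and apply a finite-dimensional fixed point argument to the endpoint map. In (2024) they derive the maximum principle from an inverse function lemma proved by Schauder's theorem. Continuous selections that are close in the weak norm, essentially $\|I\xi\|_C$, are also a standard tool in the relaxation of differential inclusions (see, e.g., Papageorgiou, Rădulescu and Repovš, 2018). Our contribution is to use the residual in (3) as the unknown for system (2). The dynamics, the endpoint constraints and the infinite-dimensional mixed constraints are then treated in one step.

## 4. UNIFORM COVERING AND THE NONLOCAL ESTIMATE

This section is not needed for Theorem 1. It shows that the integral form also yields the covering theorem and the distance estimate of (Dmitruk, 2002), without adjoint equations or the rank lemma.

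Let $\Gamma$ be a bounded linear operator from $C^m\times L_\infty^d$ into an arbitrary Banach space $Z_1$. For essentially bounded measurable matrices $A(t), B(t)$ and $\bar w=(\bar x,\bar u)$, put

$$P[A,B]\,\bar w=\big(\dot{\bar x}-A\bar x-B\bar u,\ \Gamma\bar w\big),\qquad
\tilde P[A,B]\,\bar w=\big(\bar x-\bar x(0)-I(A\bar x+B\bar u),\ \Gamma\bar w\big).$$

The first operator acts from $AC^m\times L_\infty^d$ to $L_1^m\times Z_1$, and the second from $C^m\times L_\infty^d$ to $C_0^m\times Z_1$.

**Theorem 2.** Let $P[A_0,B_0]$ be onto, and let $\mathcal A$ be a set of pairs $(A,B)$ bounded in $L_\infty$. Then $(A_0,B_0)$ has a weak-* neighborhood $V$ such that $P[A,B]$ and $\tilde P[A,B]$ satisfy (1) with one constant $c$ for all $(A,B)\in V\cap\mathcal A$.

**Proof.** The computation in Lemma 3 shows that $\tilde P_0=\tilde P[A_0,B_0]$ is onto. By Lemma 1 with $G=P=\tilde P_0$ and $\rho=\infty$, it has a continuous right inverse $v$ with $\|v(z)\|\le \mathrm{const}\,\|z\|$. Write $\tilde P[A,B]=\tilde P_0-Q$, where

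$$Q\bar w=\big(I[(A-A_0)\bar x+(B-B_0)\bar u],\ 0\big).$$

By the Arzelà–Ascoli theorem, all the points $z'=Qv(z)$ with $\|z\|\le1$ and $(A,B)\in\mathcal A$ lie in one compact set $E$. The functions $\mathbf 1_{[0,t]}\bar w$ with $t\in[0,T]$ and $\bar w\in v(E)$ form a compact subset of $L_1$. Since $\mathcal A$ is bounded, a sufficiently fine finite net of this subset defines a weak-* neighborhood $V$ such that $\|Q\bar w\|\le1/2$ for all $\bar w\in v(E)$ and $(A,B)\in V\cap\mathcal A$. For such pairs and $\|z\|\le 1$,

$$\tilde P[A,B]\,\big(v(z)+v(z')\big)=z-Qv(z'),\qquad \|Qv(z')\|\le 1/2,$$

while $\|v(z)+v(z')\|\le c_1$ with a fixed $c_1$. Apply this repeatedly to the rescaled remainder and sum the geometric series. We obtain (1) for $\tilde P[A,B]$ with the constant $2c_1$.

Finally, if $\tilde P[A,B]\bar w=(I\xi,\zeta)$, then $\bar x$ is absolutely continuous, $P[A,B]\bar w=(\xi,\zeta)$, and $\|\dot{\bar x}\|_1\le\|\xi\|_1+\mathrm{const}\,(\|\bar x\|_C+\|\bar u\|_\infty)$. Since $\|I\xi\|_C\le\|\xi\|_1$, this gives (1) for $P[A,B]$ with a larger fixed constant. □

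The device of applying $Q$ twice comes from the theory of collectively compact operators (Anselone, 1971). Theorems 1 and 1′ of (Dmitruk, 2002) are the case $A=\sum\alpha^iA^i$, $B=(\beta^1B^1,\dots,\beta^NB^N)$, because these matrices depend weakly-* continuously on $(\alpha,\beta)$.

**Corollary.** Let $F$ be as in Section 3, let $F'(w_0)$ be onto, and let $\mathcal B\subset L_\infty^N$ be bounded. Then there are $\varepsilon,L>0$ and a weak-* neighborhood $V$ of $\alpha_0$ such that

$$\operatorname{dist}_W\big(w,\ F^{-1}(F(w_0))\big)\le L\,\|F(w)-F(w_0)\|$$

for all $w=(x,u,\alpha)\in W$ with $\|x-x_0\|_C+\|u-u_0\|_\infty\le\varepsilon$ and $\alpha\in V\cap\mathcal B$.

**Proof.** Regard $(\bar u,\bar\alpha)$ as the control. Then $F'(x_0,u_0,\alpha)$ has the form $P[A,B]$, where $\Gamma$ does not depend on $\alpha$, and $(A,B)$ is weakly-* continuous in $\alpha$ and bounded on $\mathcal B$. By Theorem 2, there are $V$ and $c$ such that $G'(x_0,u_0,\alpha)$ satisfies (1) for all $\alpha\in V\cap\mathcal B$.

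Choose $\varepsilon$ so that, for every $\alpha\in\mathcal B$, the derivative $G'$ differs from $G'(x_0,u_0,\alpha)$ by at most $1/(4c)$ on the ball $D_{2\varepsilon}(x_0,u_0,\alpha)\subset\tilde W$. For $w$ as in the statement, Lemma 1 then applies to $G$ on $D_\varepsilon(w)$ with $P=G'(x_0,u_0,\alpha)$.

Put $\mu=\|F(w)-F(w_0)\|\ge\|G(w)-G(w_0)\|$. If $\mu\le\varepsilon/(2c)$, the lemma gives $\hat w$ with $G(\hat w)=G(w_0)$ and $\|\hat w-w\|_{\tilde W}\le2c\mu$. Otherwise take $\hat w=w_0$. Since $w$ ranges over a bounded subset of $\tilde W$, we again have $\|\hat w-w\|_{\tilde W}\le\mathrm{const}\cdot\mu$.

In both cases $G(\hat w)=G(w_0)$, which implies $\hat w\in W$ and $F(\hat w)=F(w_0)$. Subtracting the first components of $F(\hat w)$ and $F(w)$, we get

$$\|\dot{\hat x}-\dot x\|_1\le\mu+\|\varphi(\hat w)-\varphi(w)\|_1\le\mathrm{const}\cdot\mu .$$

Hence $\|\hat w-w\|_W\le L\mu$ with $L$ independent of $w$. □
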